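\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\yb}{\mathbf y}
\newcommand{\tb}{\mathbf t}
\newcommand{\eb}{\mathbf e}
\newcommand{\qb}{\mathbf q}
\newcommand{\nb}{\mathbf n}
\newcommand{\lb}{\mathbf l}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Hidden Convexity and Communication Complexity of Fixed-Horizon CAV Platooning MPC under Nonlinear Vehicle Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aerodynamic drag turns platoon centered model predictive control (MPC) of connected and autonomous vehicles into a nonconvex problem, for which the available fully distributed scheme guarantees only stationary points. This paper studies its global solution under control, speed, and safety distance constraints. We assume a fixed horizon, uniformly bounded parameters and spacings, and the usual conditions for sequential feasibility. Let the $n$ vehicles have drag coefficients in $[c-\sigma,c]$, and set $\kappa=c^2+\sigma$.

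When $\kappa n^2$ is below a constant, an explicit change of variables makes an exact penalty function strongly convex, and every KKT point is the global minimizer. For any $n$, every KKT point is within $O(\kappa)$ per vehicle of the optimal cost. We then give a scheme that returns an exactly feasible plan after $R$ rounds of neighbor-to-neighbor communication. Its gap to the global optimum is $O(R^{-1})$ per vehicle, and $O(R^{-2}+\sqrt\kappa\,R^{-1})$ if some optimal plan stays a fixed margin above the minimum speed.

For each horizon of at least two and all small $c$, the threshold, the KKT gap, and the second rate are optimal up to constants in the worst case. The lower bound on the rate holds for all $R$-round schemes when $n\ge 2R+2$. An example with horizon three shows that the speed margin cannot be dropped.
\end{abstract}

\section{Introduction}

Platooning lets a group of connected and autonomous vehicles (CAVs) coordinate their accelerations so as to travel closely and smoothly. In the platoon centered approach, the controls of all vehicles are obtained from one optimization problem, which must be solved anew at each sampling time \cite{GSD}. A fully distributed scheme does so without a central processor, through messages between adjacent vehicles. Such a scheme is useful for a long platoon only if a few rounds of messages yield a plan that is both safe and nearly optimal.

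Under linear vehicle dynamics the model predictive control (MPC) problem is convex. Partially distributed schemes for it appear in \cite{GSD}, and fully distributed ones in \cite{SKDlin,DAR}. Nonlinear dynamics are treated in \cite{ZLLBH} by giving each vehicle its own MPC problem, with stability as the goal. The closest work to ours is that of Shen, Kammara, and Du \cite{SKD}, who keep the platoon centered objective and include drag and friction. Their problem is nonconvex for horizons $p\ge2$. They combine sequential convex programming \cite{Lu} with operator splitting to compute KKT points. They also show that, for a fixed platoon and state, global minimizers approach the solution of the linear model as drag and friction vanish.

Two questions remain. For which platoons is a KKT point globally optimal? And how much communication does a feasible, nearly optimal plan require? General locality results do not answer them. Exponential decay of sensitivity \cite{SAZ} and the associated overlapping decomposition schemes \cite{SZA} rest on curvature and regularity conditions that are uniform in the network size, and for nonconvex problems they are local in the decision space. The platoon objective penalizes only differences between vehicles, so its smallest curvature is of order $n^{-2}$ even without drag. Known lower bounds concern convex consensus problems \cite{AS} or closed loop string stability \cite{FS}.

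This paper answers both questions, up to constants, for the model of \cite{SKD} with a fixed horizon and uniformly bounded data (assumptions {\bf A.1}--{\bf A.3} below). If the drag coefficients lie in $[c-\sigma,c]$, both answers are governed by
\[
 \kappa:=c^2+\sigma .
\]
The contributions are as follows.
\begin{itemize}
\item[(1)] We find coordinates in which an exact penalty function of the MPC problem is strongly convex whenever $\kappa n^2$ is below a constant. The problem then has exactly one stationary point, whichever constraints are active. For every $n$, each stationary point is within $O(\kappa n)$ of the optimal cost (Theorem~\ref{thm:convex}). For $p\ge2$ and small $c$, a local minimizer with a gap of order $\kappa n$ can occur once $\kappa n^2$ exceeds another constant (Theorem~\ref{thm:lower}). Thus the worst case critical length is of order $1/c$ for equal drag coefficients, but only $1/\sqrt c$ when their spread is comparable to their size.

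\item[(2)] We develop an $R$-round fully distributed scheme whose output satisfies every constraint exactly. Its cost exceeds the global optimum by $O(n/R)$. If some optimal plan stays a fixed margin above the minimum speed, the excess is
\begin{equation}\label{eq:law}
 O\Big(n\Big(\frac1{R^2}+\frac{\sqrt\kappa}{R}\Big)\Big)
\end{equation}
(Theorem~\ref{thm:alg}). The work per vehicle is polynomial in $R$ and independent of $n$.

\item[(3)] For $p\ge2$, small $c$, and $n\ge2R+2$, no $R$-round scheme improves on \eqref{eq:law} in the worst case, even with randomization, unlimited computation, and unlimited message size (Theorem~\ref{thm:lower}). Hence any positive drag eventually degrades the best rate from $R^{-2}$ to $R^{-1}$. Without the speed margin, the order $n/R$ is unavoidable for $p=3$ and long platoons even when $c=0$ (Proposition~\ref{prop:vmin}).
\end{itemize}
The constants depend on the horizon and are not optimized. The results concern the optimization problem at one sampling time; we do not prove stability of the constrained nonlinear closed loop.

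Several classical ideas enter the proofs: exact penalization from an error bound \cite{Clarke}, approximation by cutting a graph into blocks \cite{Baker}, cancellation of first order terms by two opposite slowly varying perturbations \cite{Pfister}, the cost of a transition in a double well potential \cite{Modica}, and indistinguishability arguments for local algorithms \cite{Linial}. The main new ingredients are the change of variables, an exchange argument that respects the coupled safety constraints, and the realization of a double well by drag.

Section~\ref{sec:model} states the model. Section~\ref{sec:feas} derives an error bound that is uniform in $n$, and Section~\ref{sec:convex} establishes hidden convexity. The distributed scheme is analyzed in Section~\ref{sec:alg}, the lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} concludes.

\section{Vehicle Dynamics, MPC Model, and Communication Topology}\label{sec:model}

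An uncontrolled leader, labeled $0$, is followed by CAVs $1,\dots,n$. We take the sampling time as the time unit and denote the current time by $s=0$. For $s=1,\dots,p$, the position $x_i$ and speed $v_i$ of CAV $i$ satisfy
\begin{equation}\label{eq:dyn}
\begin{aligned}
 x_i(s)&=x_i(s-1)+\tfrac12\big[v_i(s-1)+v_i(s)\big],\\
 v_i(s)&=v_i(s-1)+u_i(s)-c_iv_i^2(s-1)-d_i .
\end{aligned}
\end{equation}
Here $u_i(s)$ is the control on the step ending at $s$, $c_i$ is the drag coefficient, and $d_i$ is the deceleration due to friction. The predicted speeds of the leader are given, and its positions follow the first equation. For any family $(y_i)$ we write $Dy_i:=y_{i-1}-y_i$. The pair $(i-1,i)$ is called \emph{link} $i$.

\medskip
\noindent{\bf State and control constraints.} For $i=1,\dots,n$ and $s=1,\dots,p$, we impose:
\begin{itemize}
\item[(i)] \underline{Control constraint}: $-b_i\le u_i(s)\le a_i$;
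\item[(ii)] \underline{Speed constraint}: $v_{\min}\le v_i(s)\le v_{\max}$, where $0\le v_{\min}<v_{\max}$;
\item[(iii)] \underline{Safety distance constraint}: $Dx_i(s)\ge h_i(v_i(s))$, where
\[
 h_i(v):=L_i+r_iv+(v-v_{\min})_+^2/(2b_i).
\]
\end{itemize}

\noindent{\bf MPC model.} With desired spacing $\Delta$, the objective is $J=\sum_{i=1}^nJ_i$, where
\begin{equation}\label{eq:cost}
 J_i:=\frac12\sum_{s=1}^p\Big[\alpha_i^s\big(Dx_i(s)-\Delta\big)^2+\beta_i^s\big(Dv_i(s)\big)^2+\zeta_i^s\big(Du_i(s)\big)^2\Big],
\end{equation}
with the convention $u_0(s):=0$ in $J_1$. This is the model of \cite[Section 4]{SKD}, written link by link.

By \eqref{eq:dyn}, controls and speeds determine each other smoothly. We therefore use the variables $\vb_i:=(v_i(1),\dots,v_i(p))\in\Bcal:=[v_{\min},v_{\max}]^p$. A \emph{plan} is any $\vb\in\Bcal^n$. It is \emph{feasible} if it also satisfies (i) and (iii). The minimum of $J$ over feasible plans is denoted by $J_*$. We assume throughout:
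\begin{itemize}
\item[\bf A.1] $c_i\in[c-\sigma,c]$ with $0\le\sigma\le c$. Moreover, $d_i\ge0$, $c_iv_{\max}^2+d_i\le a_i$, and $r_i\ge1/2$.
\item[\bf A.2] Constraints (ii) and (iii) hold at $s=0$, and $v_0(s)\in[v_{\min},v_{\max}]$ for $s=0,\dots,p$.
\item[\bf A.3] The numbers $p$, $c$, $v_{\max}$, $\Delta$, $a_i$, $b_i$, $1/b_i$, $r_i$, $L_i$, $\alpha_i^s$, $\beta_i^s$, $\zeta_i^s$, $1/\zeta_i^s$, and $Dx_i(0)$ all lie in $[0,\Gamma]$.
\end{itemize}
Unless stated otherwise, $C$, $k$, and the constants in $O(\cdot)$ are positive, depend only on $\Gamma$, and may change from line to line. In particular they do not depend on $n$, $c$, or $\sigma$. The Euclidean norm is $|\cdot|$.

\medskip
\noindent{\bf Communication network topology.} The network is the path $0,1,\dots,n$. Parameters and weights are known to all vehicles. Initially each vehicle knows its own position and speed, and the leader knows its predicted speeds. In one round, adjacent vehicles exchange arbitrary messages. An \emph{$R$-round scheme} must return a feasible plan in which $\vb_i$ is computed by vehicle $i$ after $R$ rounds. Equivalently, $\vb_i$ depends only on the data of the vehicles within distance $R$ of $i$ and, for a randomized scheme, on shared random bits.

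\section{Sequential Feasibility and an Error Bound for the Constraint Sets}\label{sec:feas}

\subsection{Sequential Feasibility and a Clipping Map}

At speed $v\in[v_{\min},v_{\max}]$, constraints (i) and (ii) allow exactly the next speeds between
\[
 \underline v_i(v):=\max\{v_{\min},\,v-c_iv^2-d_i-b_i\},\qquad
 \overline v_i(v):=\min\{v_{\max},\,v-c_iv^2-d_i+a_i\}.
\]
By {\bf A.1}, $\underline v_i(v)\le v\le\overline v_i(v)$. The next lemma is a variant of \cite[Proposition 3.1]{SKD}.

\begin{lemma}\label{lem:seq}
If CAV $i$ satisfies (iii) at time $s-1$ and $v_i(s)=\underline v_i(v_i(s-1))$, then it satisfies (iii) at time $s$, for any $\vb_{i-1}\in\Bcal$.
\end{lemma}

\begin{proof}
Let $w:=v_i(s-1)-v_{\min}$ and $w':=v_i(s)-v_{\min}$. The increment of $x_i+h_i(v_i)$ is
\[
 v_{\min}+\frac{w+w'}2-r_i(w-w')-\frac{w^2-w'^2}{2b_i}.
\]
Either $w'=0$ or $w-w'\ge b_i$. In both cases the increment is at most $v_{\min}$, while $x_{i-1}$ increases by at least $v_{\min}$.
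\end{proof}

We measure constraint violation in a form suited to Section~\ref{sec:convex}. Define the increasing functions
\begin{equation}\label{eq:phi}
 \phi_s(v):=\int_0^ve^{2csw}\,dw .
\end{equation}
With $v=v_i(s-1)$, the \emph{constraint functions} of link $i$ are
\begin{align*}
 g^a_{i,s}&:=\phi_s(v_i(s))-\phi_s(v-c_iv^2-d_i+a_i),\\
 g^b_{i,s}&:=\phi_s(v-c_iv^2-d_i-b_i)-\phi_s(v_i(s)),\\
 g^h_{i,s}&:=h_i(v_i(s))-Dx_i(s).
\end{align*}
Let $P_i$ be the sum of their positive parts over $s=1,\dots,p$, and let $P:=\sum_iP_i$. A plan is feasible if and only if $P=0$. Both $J_i$ and $P_i$ depend only on $(\vb_{i-1},\vb_i)$ and are $C$-Lipschitz.

The function $H_i(v):=v/2+h_i(v)$ has slope at least $1$, so its inverse is $1$-Lipschitz on $\mathbb R$. Fix a target $\vb_i\in\Bcal$, a predecessor plan $\wb\in\Bcal$, and a margin $\epsilon\ge0$. We define the clipped plan $\yb=T_i^\epsilon(\vb_i,\wb)$ by $y(0):=v_i(0)$ and $y(s):=M_s(\yb,\wb)$, where
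\begin{align*}
 M_s(\yb,\wb)&:=\max\Big\{\underline v_i(y(s-1)),\ \min\big\{v_i(s),\ \overline v_i(y(s-1)),\ S_s\big\}\Big\},\\
 S_s&:=H_i^{-1}\big(x_{i-1}^{\wb}(s)-x_i^{\yb}(s-1)-\tfrac12y(s-1)-\epsilon\big).
\end{align*}
Superscripts indicate the speeds that generate the positions. Since $M_s$ uses only $y(t)$ with $t<s$, this is a recursion. The inequality $y(s)\le S_s$ says that (iii) holds with margin $\epsilon$.

\begin{lemma}\label{lem:clip}
There is $\lambda\in(0,1)$, depending only on $\Gamma$, such that the following hold for the norm $\|\yb\|_*:=\sum_s\lambda^s|y(s)|$.
\begin{itemize}
\item[(a)] $\|T_i^\epsilon(\vb_i,\wb)-T_i^\epsilon(\vb_i,\wb')\|_*\le\frac23\|\wb-\wb'\|_*$.
\item[(b)] $\|T_i^\epsilon(\vb_i,\vb_{i-1})-\vb_i\|_*\le C\big(P_i(\vb)+\epsilon\big)$.
\item[(c)] $T_i^\epsilon(\vb_i,\wb)$ satisfies (i)--(iii) behind every $\wb'\in\Bcal$ with $x_{i-1}^{\wb'}(s)\ge x_{i-1}^{\wb}(s)-\epsilon$ for all $s$.
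\end{itemize}
\end{lemma}

\begin{proof}
The speed $w(s)$ enters $x^{\wb}_{i-1}(s)$ with coefficient $1/2$. Hence
\[
 |M_s(\yb,\wb)-M_s(\yb',\wb')|\le\tfrac12|w(s)-w'(s)|+C\sum_{t<s}\big(|y(t)-y'(t)|+|w(t)-w'(t)|\big).
\]
Choose $\lambda$ with $C\lambda/(1-\lambda)\le1/10$. Then $M:=(M_s)_{s=1}^p$ satisfies
\begin{equation}\label{eq:M}
 \|M(\yb,\wb)-M(\yb',\wb')\|_*\le\tfrac1{10}\|\yb-\yb'\|_*+\tfrac35\|\wb-\wb'\|_* .
\end{equation}
Applying \eqref{eq:M} to two fixed points gives (a). Next,
\[
 |M_s(\vb_i,\vb_{i-1})-v_i(s)|\le(-b_i-u_i(s))_++(u_i(s)-a_i)_++(g^h_{i,s}+\epsilon)_+\le C(P_i+\epsilon),
\]
because $\phi_s'\ge k$ on the relevant bounded interval. Together with \eqref{eq:M}, this gives (b).

For (c), constraints (i) and (ii) hold by construction. At each $s$, either $y(s)\le S_s$, which implies (iii) behind $\wb'$, or $y(s)=\underline v_i(y(s-1))$. In the latter case (iii) follows from Lemma~\ref{lem:seq} by induction on $s$.
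\end{proof}

\subsection{An Exact Penalty that Is Uniform in the Platoon Length}

Part (a) shows that a correction to one vehicle decays along the platoon. This yields an error bound without a constraint qualification, and a local way of restoring feasibility.

\begin{proposition}\label{prop:penalty}
There is $\Lambda>0$, depending only on $\Gamma$, with the following property. For every plan $\vb$ and every $m\in\{1,2,\dots,\infty\}$ there is a feasible plan $\wt\vb$, in which $\wt\vb_i$ depends only on the states and plans of vehicles $\max(0,i-m),\dots,i$, such that
\[
 \sum_i|\wt\vb_i-\vb_i|\le C\big(P(\vb)+n(2/3)^m\big),\qquad
 J(\wt\vb)\le J(\vb)+\tfrac\Lambda2P(\vb)+Cn(2/3)^m .
\]
\end{proposition}

\begin{proof}
Let $\epsilon:=C_1(2/3)^m$. Vehicle $i$ starts at $j=\max(0,i-m)$ with $\yb^i_j:=\vb_j$. It computes $\yb^i_j:=T_j^\epsilon(\vb_j,\yb^i_{j-1})$ for the subsequent $j\le i$, and sets $\wt\vb_i:=\yb^i_i$. Let $\wt\vb_0:=\vb_0$.

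If $i\le m$, then $\yb^i_{i-1}=\wt\vb_{i-1}$. Otherwise these two vectors are images of points of $\Bcal$ under the same $m-1$ contractions. The positions they generate therefore differ by at most $\epsilon$ if $C_1$ is large. By Lemma~\ref{lem:clip}(c), $\wt\vb$ is feasible. Parts (a) and (b) give
\[
 \|\wt\vb_i-\vb_i\|_*\le C\sum_{j=1}^i(2/3)^{i-j}\big(P_j(\vb)+\epsilon\big).
\]
Summing over $i$ proves the first bound. The second follows because each $J_i$ is $C$-Lipschitz.
\end{proof}

From now on, let
\[
 F_i:=J_i+\Lambda P_i,\qquad F:=\sum_{i=1}^nF_i .
\]
The case $m=\infty$ shows that $\min_{\Bcal^n}F=J_*$ and that the minimizers of $F$ are exactly the optimal plans.

\section{Hidden Convexity of the Nonconvex MPC Optimization Problem}\label{sec:convex}

\subsection{Change of Variables}

In the speed variables, the braking constraint has negative curvature of order $c$. We remove its leading part by the substitution
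\[
 \xi_i(s):=\phi_s(v_i(s))=v_i(s)+cs\,v_i^2(s)+O(c^2),
\]
which to first order adds back the speed lost to drag in $s$ steps. The box $\Bcal$ is mapped to a box. We keep the names $J_i$, $F_i$, etc.\ for the corresponding functions of $\xi$, and we also call $\xi$ a plan. The inverse $\psi_s:=\phi_s^{-1}$ satisfies
\begin{equation}\label{eq:psi}
 \psi_s'=1+O(c),\qquad \psi_s''=-2cs(\psi_s')^2=-2cs+O(c^2).
\end{equation}
For $\delta\in\mathbb R^p$ we set $\delta(0):=0$.

\begin{lemma}\label{lem:deriv}
The following hold on the box, with derivatives taken in $\xi_i$.
\begin{itemize}
\item[(a)] If $q_i$ is $x_i(s)$, $v_i(s)$, or $u_i(s)$, then $\nabla q_i=\lb+O(c)$ and $\nabla^2q_i=cQ+O(\kappa)$. Here $\lb$ and $Q$ are bounded and depend neither on $i$ nor on the point. In the three cases, $\lb\cdot\delta$ equals
\[
 \textstyle\sum_{t<s}\delta(t)+\frac12\delta(s),\qquad \delta(s),\qquad \delta(s)-\delta(s-1).
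\]
\item[(b)] If $g$ is $g^a_{i,s}$ or $-g^b_{i,s}$, then $\nabla g\cdot\delta=\delta(s)-\delta(s-1)+O(c|\delta|)$ and $\nabla^2g=O(\kappa)$.
\item[(c)] $(h_i\circ\psi_s)'\ge\frac12-Cc$ and $-C\kappa\le(h_i\circ\psi_s)''\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:dyn}, \eqref{eq:psi}, and $|c_i-c|\le\sigma$.

In (b), $g$ equals $\xi_i(1)$ minus a constant if $s=1$. For $s\ge2$ it equals $\xi_i(s)-G(\xi_i(s-1))$, where $G=\phi_s\circ\chi\circ\psi_{s-1}$ and $\chi(v)=v-c_iv^2+\text{const}$. Each of the three factors has derivative $1+O(c)$. Hence $G'=1+O(c)$ and
\[
 G''=2cs-2c_i-2c(s-1)+O(c^2)=2(c-c_i)+O(c^2)=O(\kappa).
\]

For (c), use $h_i'\ge1/2$, the identity $(h_i\circ\psi_s)''=(\psi_s')^2(1/b_i-2cs\,h_i')$, and the inequality $2cs\,h_i'\le1/b_i+b_i(cs\,h_i')^2$.
\end{proof}

Given two plans $\xi$ and $\xi'$, we write
\[
 \delta:=\xi'-\xi,\qquad \delta_0:=0,\qquad \nu_i:=|\delta_{i-1}|+|\delta_i|,\qquad \xi^\theta:=\xi+\theta\delta\quad(0\le\theta\le1).
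\]

\begin{proposition}\label{prop:jensen}
For $f=J_i$ or $f=F_i$, and for each constraint function $g$ of link $i$,
\begin{align}
 f(\xi^\theta)&\le(1-\theta)f(\xi)+\theta f(\xi')-\theta(1-\theta)\big(k|D\delta_i|^2-C\kappa\nu_i^2\big),\label{eq:jf}\\
 g(\xi^\theta)&\le(1-\theta)g(\xi)+\theta g(\xi')+C\theta(1-\theta)\big(c\nu_i|D\delta_i|+\kappa\nu_i^2\big).\label{eq:jg}
\end{align}
\end{proposition}

\begin{proof}
Let a dot denote the derivative in $\theta$. Each quantity $z$ that is squared in \eqref{eq:cost} is bounded and equals $Dq_i$ plus a constant. We call these quantities the residuals. By Lemma~\ref{lem:deriv}(a),
\begin{equation}\label{eq:res}
\begin{aligned}
 \dot z&=\lb\cdot D\delta_i+O(c\nu_i),\\
 \ddot z&=c\big(\delta_{i-1}^TQ\delta_{i-1}-\delta_i^TQ\delta_i\big)+O(\kappa\nu_i^2)=O\big(c\nu_i|D\delta_i|+\kappa\nu_i^2\big).
\end{aligned}
\end{equation}
With parts (b) and (c), this gives $\ddot g\ge-C(c\nu_i|D\delta_i|+\kappa\nu_i^2)$, and hence \eqref{eq:jg}.

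Further, $\ddot J_i$ is the weighted sum of the terms $\dot z^2+z\ddot z$. The control residuals have weights at least $1/\Gamma$, and their vectors $\lb$ form a basis of $\mathbb R^p$. Therefore
\[
 \ddot J_i\ge k|D\delta_i|^2-C\big(c\nu_i|D\delta_i|+\kappa\nu_i^2\big).
\]
A bound of the same form holds for $J_i+\Lambda\sum_{g\in\mathcal S}g$, for every set $\mathcal S$ of constraint functions of link $i$. Since $c^2\le\kappa$, Young's inequality absorbs the mixed term. Thus all these functions satisfy \eqref{eq:jf}, and so does their maximum $F_i$.
\end{proof}

\subsection{Global Optimality of Stationary Points}

We call a feasible plan $\vb^*$ \emph{stationary} if $J(\vb)\ge J(\vb^*)-o(|\vb-\vb^*|)$ as $\vb\to\vb^*$ through feasible plans. Every KKT point and every local minimizer is stationary, whether controls or speeds are used as variables.

\begin{theorem}\label{thm:convex}
Suppose {\bf A.1}--{\bf A.3} hold. There are $C,k_0>0$, depending only on $\Gamma$, such that:
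\begin{itemize}
\item[(a)] every stationary plan $\vb^*$ satisfies $J(\vb^*)\le J_*+C\kappa n$;
\item[(b)] if $\kappa n^2\le k_0$, then $F$ is strongly convex in $\xi$, and the MPC problem has exactly one stationary plan, which is its global minimizer.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\xi$ be stationary and $\xi'$ feasible. As $\theta\downarrow0$ we have $P(\xi^\theta)=O(n\theta)$. By Proposition~\ref{prop:penalty} with $m=\infty$, there is a feasible plan within $O(n\theta)$ of $\xi$ whose cost is at most $F(\xi^\theta)$. Stationarity gives $F(\xi^\theta)\ge F(\xi)-o(\theta)$. We sum \eqref{eq:jf} over the links, divide by $\theta$, and let $\theta\downarrow0$, to obtain
\begin{equation}\label{eq:growth}
 J(\xi')-J(\xi)\ge k\sum_i|D\delta_i|^2-C\kappa\sum_i|\delta_i|^2 .
\end{equation}
Since $|\delta_i|\le C$, this proves (a). As $\delta_0=0$, we have $\sum_i|\delta_i|^2\le n^2\sum_i|D\delta_i|^2$. If $\kappa n^2$ is small, the right side of \eqref{eq:growth} is therefore at least $\frac k{2n^2}\sum_i|\delta_i|^2$. Then \eqref{eq:jf} gives strong convexity, and \eqref{eq:growth} shows that $\xi$ is the unique global minimizer.
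\end{proof}

In case (b), any KKT point found by a local method, such as that of \cite{SKD}, is thus globally optimal. The constant $k_0$ has to cover every active set, and we do not estimate it. When the braking limit is not reached, a direct argument gives a numerical condition.

\begin{proposition}\label{prop:explicit}
Let $\bar u:=\max_ia_i+\max_ib_i$, and suppose that
\[
 \min_i\beta_i^s\ \ge\ 2c\,\bar u\,n(n+1)\max_i\zeta_i^{s+1},\qquad s=1,\dots,p-1 .
\]
Then a stationary plan with $u_i(s)>-b_i$ for all $i$ and all $s\ge2$ is the unique global minimizer.
\end{proposition}

\begin{proof}
Let $\vb^*$ be such a plan, let $\vb$ be feasible, and put $e:=\vb-\vb^*$ and $e_0:=0$. In the speed variables, all constraints except the braking limits with $s\ge2$ are convex. Hence $\nabla J(\vb^*)\cdot e\ge0$. The increments of the residuals are linear in $e$, except that the increment of $Du_i(s+1)$ also contains $D(c_ie_i^2(s))$. Since $|Du_i^*(s)|\le\bar u$, expanding the squares gives
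\begin{align*}
 J(\vb)-J(\vb^*)\ge{}&\frac12\sum_{i,s}\zeta_i^s\big(Du_i(s)-Du_i^*(s)\big)^2\\
 &+\sum_{s<p}\Big[\frac12\min_i\beta_i^s\sum_i(De_i(s))^2-2c\bar u\max_i\zeta_i^{s+1}\sum_ie_i^2(s)\Big].
\end{align*}
Each bracket is nonnegative, because $\sum_ie_i^2(s)\le\frac{n(n+1)}2\sum_i(De_i(s))^2$. The first sum is positive unless $\vb=\vb^*$.
\end{proof}

\begin{remark}\rm
The three test platoons of \cite[Section 7]{SKD} have $n=10$, $c\le4.5\times10^{-4}$, and $\bar u\le10$, so that $2c\bar un(n+1)\le0.99$. Their weights satisfy $\min_i\beta_i^s\ge14\max_i\zeta_i^{s+1}$ for $2\le p\le5$. Proposition~\ref{prop:explicit} therefore applies to all of them under the exact dynamics \eqref{eq:dyn}.
\end{remark}

\section{A Fully Distributed Algorithm with a Global Guarantee}\label{sec:alg}

Our scheme commits a few vehicles, called anchors, to plans computed from local data, and then optimizes the vehicles between them. The main task is to bound the cost of committing one anchor.

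\subsection{An Exchange Lemma}

The next lemma exchanges two plans gradually near one vehicle. Plain interpolation can violate the safety constraints to first order in the slope of the cutoff. We therefore bias both interpolated plans toward braking. At each step the bias is proportional to the difference between the two controls, so that there is room for it within the control bounds.

\begin{lemma}\label{lem:exchange}
Let $\gamma\in(0,1]$, and let $\ell\ge1$ be an integer with $\kappa\ell^2\le1$. Let $\xi$ and $\xi'$ be plans of the CAVs $A-\ell,\dots,A+\ell$, both with $P_i=0$ on the links $i\in I:=\{A-\ell+1,\dots,A+\ell\}$. Suppose that all speeds in $\xi$ are at least $v_{\min}+\gamma$. Then there are plans $\hat\xi$ and $\check\xi$ of these CAVs with
\[
 \hat\xi_{A\pm\ell}=\xi_{A\pm\ell},\qquad \check\xi_{A\pm\ell}=\xi'_{A\pm\ell},\qquad \hat\xi_A=\xi'_A,
\]
such that, for a constant $C_\gamma$ depending only on $\Gamma$ and $\gamma$,
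\[
 \sum_{i\in I}\big[F_i(\hat\xi)+F_i(\check\xi)\big]\le\sum_{i\in I}\big[J_i(\xi)+J_i(\xi')\big]+\frac{C_\gamma}\ell .
\]
\end{lemma}

\begin{proof}
In this proof, constants may also depend on $\gamma$. Let $\delta=\xi'-\xi$, and define
\begin{gather*}
 \eta_i:=\cos^2\frac{\pi(i-A)}{2\ell},\qquad \omega_i:=\sqrt{\eta_i(1-\eta_i)},\qquad \rho_i:=\frac{2\pi p}\ell\Big(\omega_i-\frac B\ell\Big)_+,\\
 e_i(s):=\sum_{t=1}^s|\delta_i(t)-\delta_i(t-1)| .
\end{gather*}
Then $|e_i|\le C$, $|De_i|\le C|D\delta_i|$, and $|\delta_i(t)|\le e_i(s)$ for $t\le s$. Since $\rho_i\le2\pi p\,\omega_i^2/B$, we can fix the constant $B$ so that $\rho_i\le\omega_i^2$ and $\rho_ie_i(s)\le\gamma\omega_i^2$. As functions of a real index, $|\eta'|=\pi\omega/\ell$ and $\omega$ is $(2/\ell)$-Lipschitz. Hence
\begin{equation}\label{eq:cut}
 |D\eta_i|\le\frac{\pi\omega_i}\ell+\frac{2\pi}{\ell^2},\qquad |D\rho_i|\le\frac C{\ell^2},\qquad p|D\eta_i|-\frac{\rho_i}2\le\frac C{\ell^2}.
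\end{equation}
Set
\[
 \hat\xi_i:=\xi_i+\eta_i\delta_i-\rho_ie_i,\qquad \check\xi_i:=\xi_i+(1-\eta_i)\delta_i-\rho_ie_i .
\]
These take the required values at $A$ and $A\pm\ell$, where $\rho_i=0$. They lie in the box, because $\xi_i^\theta(s)\ge\phi_s(v_{\min})+(1-\theta)\gamma$ and $\omega_i^2\le\min(\eta_i,1-\eta_i)$.

Fix $i\in I$, and let $E_i:=\ell^{-2}+\omega_i|D\delta_i|/\ell$. By \eqref{eq:cut},
\begin{equation}\label{eq:freeze}
 (\hat\xi_{i-1},\hat\xi_i)=(\xi^\theta_{i-1},\xi^\theta_i)-\rho_i(e_i,e_i)+(D\eta_i)(\delta_i,0)+O(E_i),\qquad \theta=\eta_i .
\end{equation}
The same holds for $\check\xi$ with $\theta=1-\eta_i$ and with the sign of $D\eta_i$ reversed. In both cases $\theta(1-\theta)=\omega_i^2$, and the displacement from $\xi^\theta$ is $O(1/\ell)$. Recall that $c\le1/\ell$ and $\kappa\le\ell^{-2}$. Up to an error $O(E_i)$, we may therefore expand each smooth function to first order at $\xi^\theta$ and drop the $O(c)$ terms of its gradient.

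\smallskip
\noindent{\bf Cost.} By Lemma~\ref{lem:deriv}(a), the gradient of $J_i$ at $\xi^\theta$ is $(\mathbf G(\theta),-\mathbf G(\theta))+O(c)$, where $\mathbf G(\theta)$ is the weighted sum of $z(\xi^\theta)\lb$ over the residuals. Hence the common shift $-\rho_i(e_i,e_i)$ contributes only $O(E_i)$. The two terms in $D\eta_i$ add up to
\[
 (D\eta_i)\big[\mathbf G(\eta_i)-\mathbf G(1-\eta_i)\big]\cdot\delta_i=O\big(|D\eta_i|(|D\delta_i|+c)\big)=O(E_i),
\]
by \eqref{eq:res} and \eqref{eq:cut}. Applying \eqref{eq:jf} at $\theta=\eta_i$ and $\theta=1-\eta_i$, we get
\[
 J_i(\hat\xi)+J_i(\check\xi)\le J_i(\xi)+J_i(\xi')-k\omega_i^2|D\delta_i|^2+CE_i .
\]

\noindent{\bf Safety distance constraints.} By \eqref{eq:jg}, $g^h_{i,s}(\xi^\theta)\le CE_i$. The displacement in \eqref{eq:freeze} changes $Dx_i(s)$ by at most $p|D\eta_i|e_i(s)+CE_i$ in absolute value. By Lemma~\ref{lem:deriv}(c), it lowers $h_i(v_i(s))$ by at least $\rho_ie_i(s)/2-CE_i$. The last inequality of \eqref{eq:cut} then gives $g^h_{i,s}\le CE_i$ at both $\hat\xi$ and $\check\xi$.

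\smallskip
\noindent{\bf Control constraints.} Let $g$ be $g^a_{i,s}$ or $g^b_{i,s}$, with values $g_0,g_1\le0$ at $\xi,\xi'$. By Lemma~\ref{lem:deriv}(b), $|g_1-g_0|=|\delta_i(s)-\delta_i(s-1)|+O(c)$. Since $\rho_i\le\min(\theta,1-\theta)$,
\[
 g(\xi^\theta)\le(1-\theta)g_0+\theta g_1+C\kappa\le-\rho_i|g_1-g_0|+C\kappa\le-\rho_i|\delta_i(s)-\delta_i(s-1)|+CE_i .
\]
The shift $-\rho_ie_i$ raises $g$ by at most $\rho_i|\delta_i(s)-\delta_i(s-1)|+CE_i$. Thus $g\le CE_i$ at both $\hat\xi$ and $\check\xi$.

\smallskip
Combining the three estimates,
\[
 F_i(\hat\xi)+F_i(\check\xi)-J_i(\xi)-J_i(\xi')\le-k\omega_i^2|D\delta_i|^2+\frac{C\omega_i|D\delta_i|}\ell+\frac C{\ell^2}\le\frac C{\ell^2}.
\]
Summing over the $2\ell$ links completes the proof.
\end{proof}

\subsection{The Algorithm and Its Optimality Gap}

Let $R\ge4$ and $m:=\lfloor R/4\rfloor$. The \emph{anchors} are the positive multiples $A$ of $m$ with $A+m\le n$. They divide the links into \emph{blocks} of fewer than $2m$ links each.

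\medskip
\noindent{\bf Algorithm 1.}
\begin{enumerate}
\item For each anchor $A$, consider the MPC problem of the CAVs $A-m+1,\dots,A+m$, with vehicle $A-m$ as a leader predicted to keep its speed. Compute a feasible plan of this \emph{window} problem that is optimal within $m^{-2}$. Keep only its component $\vb_A$.
\item Fix the plans of the leader and the anchors. On each block, minimize the sum of the $F_i$ over the remaining vehicles, within $m^{-2}$. This yields a plan $\vb$.
\item Return the plan $\wt\vb$ of Proposition~\ref{prop:penalty}, with the same $m$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Suppose {\bf A.1}--{\bf A.3} hold and $R\ge4$. Algorithm~1 is an $R$-round scheme, and it can be run with $O(R^{6p+1})$ function evaluations per vehicle. Its output $\wt\vb$ is feasible and satisfies
\[
 J(\wt\vb)-J_*\le Cn/R .
\]
If all CAV speeds in some optimal plan are at least $v_{\min}+\gamma$, where $\gamma\in(0,1]$, then
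\[
 J(\wt\vb)-J_*\le C_\gamma\,n\Big(\frac1{R^2}+\frac{\sqrt\kappa}R\Big),
\]
where $C_\gamma$ depends only on $\Gamma$ and $\gamma$.
\end{theorem}

\begin{proof}
After Step 2, $\vb_i$ depends only on data within distance $3m$ of $i$. Step 3 adds distance $m$, so $4m\le R$ rounds suffice. Each vehicle needs the solutions of a bounded number of windows and blocks. Each is a minimization of a sum of at most $2m$ Lipschitz functions $F_i$ along a chain. Dynamic programming on a grid of mesh $km^{-3}$ in $\Bcal$ solves it within $m^{-2}$ using $O(m^{6p+1})$ evaluations. Ties are broken by a fixed rule, so that all vehicles obtain the same solutions. In Step 1, the grid solution is then made feasible by Proposition~\ref{prop:penalty} with $m=\infty$. The final output is feasible by the same proposition.

Let $\hat\xi$ be any plan that agrees with Step 1 at the anchors. Steps 2 and 3 give
\begin{equation}\label{eq:compare}
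 J(\wt\vb)\le F(\vb)+Cn(2/3)^m\le F(\hat\xi)+Cn/m^2 .
\end{equation}
Let $\xi$ be an optimal plan. Changing it only at the anchors, of which there are at most $n/m$, increases $F$ by at most $Cn/m$. This proves the first bound.

Now let $\xi$ have the speed margin $\gamma$, and put $\ell:=\lfloor\min(m/2,\kappa^{-1/2})\rfloor$. If $\ell=0$, the first bound implies the second. Otherwise, fix an anchor $A$ and apply Lemma~\ref{lem:exchange} to $\xi$ and the window plan $\xi'$ of Step 1. The set $I$ lies in the window and does not contain its first link. Extended by $\xi'$, the plan $\check\xi$ is a plan of the window problem. Since the penalty is exact for that problem,
\[
 \sum_{i\in I}F_i(\check\xi)\ge\sum_{i\in I}J_i(\xi')-m^{-2}.
\]
Lemma~\ref{lem:exchange} therefore gives $\sum_{i\in I}F_i(\hat\xi)\le\sum_{i\in I}J_i(\xi)+C_\gamma/\ell$.

The sets $I$ of different anchors are disjoint, and $\hat\xi=\xi$ at their end vehicles. Hence all these modifications of $\xi$ can be made at once. The resulting plan agrees with Step 1 at every anchor, and $F(\hat\xi)\le J_*+C_\gamma n/(m\ell)$. Since $1/\ell\le C(1/m+\sqrt\kappa)$, the second bound follows from \eqref{eq:compare}.
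\end{proof}

\begin{remark}\rm
The algorithm does not use $\gamma$. Step 3 returns a feasible plan however inaccurately Steps 1 and 2 are solved. If $4\kappa m^2\le k_0$, the penalized subproblems are strongly convex in $\xi$, and the grid search can be replaced by a convex solver.
\end{remark}

\section{Spurious Local Minimizers and Communication Lower Bounds}\label{sec:lower}

\subsection{A Platoon with Two Phases}\label{sec:two}

We construct platoons in which all vehicles accelerating together, and all braking together, are both locally best. Between these two phases lies a barrier of order $\kappa$ per link.

\medskip
\noindent{\bf Parameters.} Fix $p\ge2$. Let $a_i=b_i=r_i=L_i=1$, $d_i=0$, $v_{\min}=0$, and $v_{\max}=2\bar v$. All weights equal $1$, except that $\alpha_i^s=\beta_i^s=0$ for $s\ge3$. Let $c_i=c$ for odd $i$ and $c_i=c':=c-\varepsilon\sigma$ for even $i$, where $0\le\sigma\le c\le c_0$. We choose, in this order, $\bar v$ large, $\Delta$ large, $\varepsilon$ small, and $c_0$ small, all depending only on $p$. We write $o(1)$ for quantities that the last two choices make as small as needed. In Sections~\ref{sec:two} and \ref{sec:sharp}, the constants $C$ and $k$ may depend on $p$, $\bar v$, $\Delta$, and $\varepsilon$, but not on $c_0$.

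\medskip
\noindent{\bf States.} Let $\bar v_i:=c\bar v/c_i=\bar v+o(1)$, with $\bar v_i:=\bar v$ if $c=0$. Write
\[
 v_i(1)=\bar v_i+t_i,\qquad v_i(2)=\bar v_i+q_i .
\]
The state of CAV $i$ is determined by $i$ and an \emph{offset} $w_i\in[-\frac54,\frac54]$. Its speed is the solution near $\bar v-w_i$ of $v_i(0)-c_iv_i^2(0)=\bar v_i-w_i$, so that
\[
 u_i(1)=w_i+t_i .
\]
Its position is such that $x_i(1)+i\Delta=y_i+t_i/2$, with $y_i$ fixed below. Define
\[
 \Phi_i:=\big(x_i(1)+i\Delta,\ v_i(1)-\bar v,\ u_i(1),\ x_i(2)+i\Delta-\bar v,\ v_i(2)-\bar v,\ u_i(2)\big).
\]
The first two stages contribute $\frac12|D\Phi_i|^2$ to $J_i$. By \eqref{eq:dyn},
\[
 \Phi_i=\nb_i+t_i\tb+c_it_i^2\eb+q_i\qb,
\]
where
\begin{gather*}
 \tb=(\tfrac12,1,1,1,0,2c\bar v-1),\qquad \eb=(0,0,0,0,0,1),\qquad \qb=(0,0,0,\tfrac12,1,1),\\
 \nb_i=(y_i,0,w_i,y_i,0,0)+(0,\ \bar v_i-\bar v,\ 0,\ \bar v_i-\bar v,\ \bar v_i-\bar v,\ c\bar v\bar v_i).
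\end{gather*}
The last vector is $o(1)$ and depends only on the parity of $i$. The projections of $\tb$ and $\eb$ orthogonal to $\qb$ are
\[
 \tb_\perp=(\tfrac12,1,1,\tfrac{10}9,\tfrac29,-\tfrac79)+o(1),\qquad \eb_\perp=(0,0,0,-\tfrac29,-\tfrac49,\tfrac59),
\]
and $4<|\tb_\perp|^2<5$. We fix $y_i$ by requiring $\nb_i\cdot\tb_\perp=0$. Then
\[
 y_i=-\tfrac{18}{29}w_i+o(1),\qquad \nb_i\cdot\eb_\perp=\tfrac4{29}w_i+o(1).
\]

\noindent{\bf Reduced cost.} The \emph{completion} of $(t_i)_{i=1}^n$ is the plan with $\Phi_i\cdot\qb=0$ and $u_i(s)=0$ for $s\ge3$. It has
\[
 u_i(2)=\Phi_i\cdot\eb_\perp=\tfrac4{29}w_i-\tfrac79t_i+o(1).
\]
Hence it satisfies all control constraints whenever $|w_i+t_i|\le1$ and $|t_i|\le1.02$ for all $i$. For $i\ge2$, projecting $D\Phi_i$ orthogonally to $\qb$ gives
\begin{equation}\label{eq:reduce}
 J_i\ge\text{const}+f_i,\qquad f_i:=\tfrac12|X\tb_\perp+Y\eb_\perp|^2+(D\nb_i\cdot\eb_\perp)\,Y,
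\end{equation}
where $X:=Dt_i$ and $Y:=D(c_it_i^2)$. The constant does not depend on the plan, and equality holds for completions. Feasible plans have $|t_i|\le9/4$, so $|Y|\le C(\sigma+c|X|)$. Consequently
\begin{equation}\label{eq:rough}
 X^2-C\kappa\le f_i\le3X^2+C\kappa .
\end{equation}

\noindent{\bf The leader.} A leader with constant speed $\bar v+w_0$ has
\[
 \Phi_0=y_0(1,0,0,1,0,0)+w_0(0,1,0,1,1,0),
\]
where $y_0=x_0(1)$. Given a completion as above, we \emph{match the leader} to it by choosing $(y_0,w_0)$ so that $\Phi_0-\Phi_1$ is orthogonal to $\tb+2ct_1\eb$ and to $\qb$. This is a linear system with matrix $\left(\begin{smallmatrix}3/2&2\\1/2&3/2\end{smallmatrix}\right)$, so $(y_0,w_0)$ exists and is bounded by an absolute constant. For small $c_0$, the function $\frac12|\Phi_0-\Phi_1|^2$ is convex in $(t_1,q_1)$ on a rectangle containing all feasible values. The given completion therefore minimizes $J_1$ over all feasible plans.

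All current speeds and spacings are within an absolute constant of $\bar v$ and $\Delta$. We can thus choose $\bar v$ and $\Delta$ so that the control constraints alone keep all speeds in $[1,2\bar v-1]$ and imply the safety constraints. Then {\bf A.1}--{\bf A.3} hold with $\Gamma$ depending only on $p$, and every feasible plan has speed margin $\gamma=1$.

\medskip
\noindent{\bf The double well.} For $|\theta|\le0.01$, call CAV $i$ \emph{regular} if $w_i=\theta+0.01(-1)^i$. Consider a link between two regular CAVs. Let $t$ and $t'$ be the variables of its odd and its even vehicle. The constraints on $u_i(1)$ say that
\[
 (t,t')\in\mathcal Q_\theta:=[-0.99-\theta,\,1.01-\theta]\times[-1.01-\theta,\,0.99-\theta].
\]
For either order of the two vehicles, $f_i$ equals
\[
 f(t,t'):=\tfrac12|X\tb_\perp+Y\eb_\perp|^2-\mu Y,\qquad X=t-t',\quad Y=ct^2-c't'^2,
\]
where $\mu=\frac2{725}+o(1)$ does not depend on $\theta$. Define
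\[
 f_\pm(\theta):=\min\{f(t,t'):(t,t')\in\mathcal Q_\theta,\ \pm t\ge0\},\qquad K:=\mu\varepsilon\sigma+\frac{2\mu^2c'^2}{|\tb_\perp|^2}.
\]
Note that $k\kappa\le K\le C\kappa$.

\begin{lemma}\label{lem:well}
On $\mathcal Q_\theta$ we have $f\ge-Kt^2-C\sqrt c\,\kappa$. Moreover,
\[
 f_\pm(\theta)=-K(0.99\mp\theta)^2+O(\sqrt c\,\kappa),
\]
and this minimum is attained at a point with $|t-t'|\le C\sqrt\kappa$ and $t=\pm0.99-\theta+O(\sqrt c)$. There is $\theta_*\in[-0.01,0.01]$ with $f_+(\theta_*)=f_-(\theta_*)$.
\end{lemma}

\begin{proof}
If $\kappa=0$, then $f=\frac12|\tb_\perp|^2X^2$ and the claims are clear. Let $\kappa>0$. We have $Y=\varepsilon\sigma t^2+2c'tX-c'X^2$ and $\sigma|X|\le\sqrt c\,(X^2+\sigma)$. With $\wt X:=X-2\mu c't/|\tb_\perp|^2$, it follows that
\[
 f=\tfrac12|\tb_\perp|^2\wt X^2-Kt^2+O\big(\sqrt c\,(X^2+\kappa)\big).
\]
Since $X^2\le2\wt X^2+C\kappa$, for small $c_0$ we obtain
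\[
 \wt X^2-Kt^2-C\sqrt c\,\kappa\ \le\ f\ \le\ 3\wt X^2-Kt^2+C\sqrt c\,\kappa .
\]
The rectangle $\mathcal Q_\theta$ contains points with $\wt X=0$ and $t=\pm0.99-\theta+O(c)$. These give the upper bound on $f_\pm$, which is negative. A minimizer therefore has $|X|\le C\sqrt\kappa$ by \eqref{eq:rough}, and so $|t|\le0.99\mp\theta+O(\sqrt c)$. This gives the lower bound on $f_\pm$. Comparing $f\ge-Kt^2-C\sqrt c\,\kappa$ with the upper bound locates $t$. Finally, $f_+-f_-$ is continuous, negative at $\theta=-0.01$, and positive at $\theta=0.01$.
\end{proof}

The \emph{$\pm$ phase plan} is the completion in which all odd vehicles take the value $t$, and all even vehicles the value $t'$, of the minimizer for $f_\pm(\theta)$ in Lemma~\ref{lem:well}.

\subsection{Sharpness of the Threshold and of the Rate}\label{sec:sharp}

\begin{theorem}\label{thm:lower}
For each $p\ge2$ there are $\Gamma,c_0,C,k>0$ such that the following hold whenever $0\le\sigma\le c\le c_0$. All instances below satisfy {\bf A.1}--{\bf A.3}, and all their feasible plans have speeds at least $v_{\min}+1$.
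\begin{itemize}
\item[(a)] If $\kappa n^2\ge C$, there is an instance with a local minimizer $\vb$ such that $J(\vb)\ge J_*+k\kappa n$.
\item[(b)] If $R\ge1$ and $n\ge2R+2$, there are two instances with the same parameters and weights such that the output $\vb$ of every $R$-round scheme satisfies, on at least one of them,
\[
 \mathbb E\,J(\vb)-J_*\ge k\,n\Big(\frac1{R^2}+\frac{\sqrt\kappa}R\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let all CAVs be regular with $\theta=-0.01$, and match the leader to the $-$ phase plan. In nearby feasible plans the odd vehicles still have $t_i<0$. By \eqref{eq:reduce}, the $-$ phase plan thus minimizes every $J_i$ locally, and it is a local minimizer.

Let $t_i^\pm$ be the values in the two phase plans, and put $\ell:=\lceil\kappa^{-1/2}\rceil$ and $\lambda_i:=\min\{1,(i-1)/\ell\}$. The completion of $(1-\lambda_i)t_i^-+\lambda_it_i^+$ is feasible and has the same $J_1$. On the links $2,\dots,\ell+1$ it has $|X|\le C\sqrt\kappa$, so by \eqref{eq:rough} it loses at most $C\kappa$ on each. On every later link it gains
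\[
 f_-(\theta)-f_+(\theta)=K(1-0.98^2)+O(\sqrt c\,\kappa)\ge k\kappa .
\]
The net gain is at least $k\kappa n$ once $n$ exceeds a large multiple of $\ell$.

(b) Take $\theta=\theta_*$ and $N:=\lfloor n/(2R+2)\rfloor$. For $j=1,\dots,N$, call vehicle $2j(R+1)$ a \emph{switch} and vehicle $(2j-1)(R+1)$ a \emph{probe}. In instance $\pm$, the switches have offset $\mp5/4$, all other CAVs are regular, and the leader is matched to the $\pm$ phase plan. That plan is feasible. Every feasible plan has $\pm t_i\ge1/4$ at each switch.

A probe is at distance at least $R+1$ from the leader and from every switch. Its output therefore has the same distribution in both instances. Call it \emph{wrong} in instance $\pm$ if $\pm t_i\le0$. In one instance the expected number of wrong probes is at least $N/2$. We treat instance $+$; the other case is the same with signs reversed.

Let $\mathcal E_i$ be the value of $J_i$ at the output minus its value at the phase plan. Then $J(\vb)-J_*\ge\sum_i\mathcal E_i$. We have $\mathcal E_1\ge0$. Since $f_+(\theta_*)=f_-(\theta_*)$ is the minimum of $f$ on $\mathcal Q_{\theta_*}$, also $\mathcal E_i\ge0$ on links between regular CAVs. By \eqref{eq:rough},
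\begin{equation}\label{eq:E}
 \mathcal E_i\ge(Dt_i)^2-C\kappa\qquad\text{for all }i\ge2 .
\end{equation}

\noindent{\bf Claim}: If link $i$ joins two regular CAVs and the interval between $t_{i-1}$ and $t_i$ meets $[-\frac14,\frac14]$, then $\mathcal E_i\ge k\big((Dt_i)^2+\kappa\big)$.

\smallskip
If $|Dt_i|>1/4$, this follows from \eqref{eq:E} for small $c_0$. Otherwise both values lie in $[-\frac12,\frac12]$, and Lemma~\ref{lem:well} gives $\mathcal E_i\ge K(0.98^2-\frac14)-C\sqrt c\,\kappa\ge K/2$. A suitable convex combination of this inequality and \eqref{eq:E} proves the claim.

Between a wrong probe and the next switch, $t_i$ passes from a value at most $0$ to a value at least $1/4$. Take the last index in this stretch with $t_i\le0$, and the first later index with $t_i\ge1/4$. The $q\le R+1$ links between them all meet $[0,\frac14]$. By the Cauchy--Schwarz inequality, the sum of $(Dt_i)^2+\kappa$ over these links is at least
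\[
 \frac1{16q}+\kappa q\ge k\Big(\frac1R+\sqrt\kappa\Big).
\]
The stretches of different probes are disjoint. On the at most $2N$ links that touch a switch, we use \eqref{eq:E} in place of the claim and lose $O(\kappa)$ on each. Hence
\[
 \mathbb E\sum_i\mathcal E_i\ge kN\Big(\frac1R+\sqrt\kappa\Big)-C\kappa N .
\]
For small $c_0$ the last term is absorbed. Since $N\ge n/(8R)$, the proof is complete.
\end{proof}

Theorems~\ref{thm:alg} and \ref{thm:lower}(b) together determine the communication complexity.

\begin{corollary}\label{cor:rounds}
Fix $p\ge2$, a sufficiently large $\Gamma$, and $\gamma\in(0,1]$, and let $0\le\sigma\le c\le c_0$. Consider the instances, of all lengths $n$, that satisfy {\bf A.1}--{\bf A.3} and have an optimal plan with speed margin $\gamma$. For $\epsilon$ below a constant, the least number of rounds that guarantees a feasible plan with $J\le J_*+\epsilon n$ on all of them is
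\[
 \Theta\Big(\frac1{\sqrt\epsilon}+\frac{c+\sqrt\sigma}{\epsilon}\Big).
\]
All constants depend only on $p$, $\Gamma$, and $\gamma$.
\end{corollary}

\subsection{The Role of the Speed Margin}

If optimal plans reach the minimum speed, active constraints can tie a long stretch of vehicles together. The following example is artificial, but it shows that the first bound of Theorem~\ref{thm:alg} cannot be improved under {\bf A.1}--{\bf A.3} alone, even for a convex problem.

\begin{proposition}\label{prop:vmin}
Let $p=3$ and $c=0$. There are absolute constants $\Gamma,C,k>0$ such that, for $R\ge1$ and $n\ge CR$, every $R$-round scheme has $\mathbb E\,J(\vb)-J_*\ge kn/R$ on some instance satisfying {\bf A.1}--{\bf A.3}.
\end{proposition}

\begin{proof}
Let $v_{\min}=0$, $v_{\max}=1$, $a_i=4$, and $b_i=r_i=L_i=1$. Let $d_i=3$ for odd $i$ and $d_i=0$ for even $i$. The control constraints then follow from the speed constraints. All vehicles start at rest, and the leader stays at rest.

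The switches are the vehicles $2j(R+1)$ with $1\le j\le N:=\lfloor(n-1)/(2R+2)\rfloor$. The probes are the $N-1$ midpoints between consecutive switches. Let $\zeta_i^1=\zeta_i^2=1$ and $\zeta_i^3=Z$. Let $\alpha_i^1=1$ on links touching a switch, and let all other weights vanish. Put $\Delta:=4W+10$. The large constants $W$ and $Z$ are chosen at the end, and until then $C$ does not depend on them.

In instance $+$, the spacings ahead of and behind each switch are $\Delta-4W$ and $\Delta-2W$. In instance $-$ they are interchanged. Link $1$ has spacing $10$. Every other link $i$, called \emph{ordinary}, has spacing $3$ if $i$ is odd and $2$ if $i$ is even. The two instances differ only in the positions of the switches, so a probe cannot distinguish them. Only ordinary links can have active safety constraints.

Write $t_i:=v_i(1)$. Let $e_i$ be the $\ell_1$ distance from $(v_i(2),v_i(3))$ to $(1,0)$ for odd $i$, and to $(0,1)$ for even $i$. For $i\ge2$ we have $|Du_i(3)|=1+e_{i-1}+e_i$, so stage $3$ costs at least $Z/2+Z(e_{i-1}+e_i)$. On an ordinary link, the safety constraint at $s=2$ for odd $i$, and at $s=3$ for even $i$, gives
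\begin{equation}\label{eq:mono}
 Dt_i\ge-C(e_{i-1}+e_i).
\end{equation}
As $t_i\in[0,1]$, each run of ordinary links has $\sum|Dt_i|\le1+C\sum e_i$. The control terms of stages $1$ and $2$ therefore add up to a constant plus $O(N+\sum_ie_i)$.

The two spacing terms at a switch $S$ equal a constant plus
\[
 W_1(t_S-t_{S-1})+W_2(t_{S+1}-t_S)+O(1),
\]
where $(W_1,W_2)=(2W,W)$ in instance $+$ and $(W,2W)$ in instance $-$. By \eqref{eq:mono}, the first vehicle between two switches has $t_i$ at least that of the probe, and the last has $t_i$ at most that of the probe, up to $C\sum e_i$ over the run. In instance $\pm$ we thus have
\[
 J\ge\text{const}+(Z-CW)\sum_ie_i\mp W\sum_{\text{probes}}t_i\pm W\sum_{\text{switches}}t_i-C(N+W+Z).
\]

Now take the reference plan with all $e_i=0$ and the following values of $t_i$. In instance $+$, $t_i=0$ at the switches and $t_i=1/2$ elsewhere. In instance $-$, $t_i=1$ at the switches and $t_i=0$ elsewhere. Ordinary spacings are then at least $2\ge h_i(1/2)$ at $s=1$, and equal to $5/2=h_i(1)$ at $s=2,3$. So this plan is feasible, and it attains the above bound within $C(N+W+Z)$.

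If $Z\ge CW$, the gap of the output is therefore at least $W\sum_{\text{probes}}(\frac12-t_i)$ in instance $+$ and $W\sum_{\text{probes}}t_i$ in instance $-$, each up to $C(N+W+Z)$. The two expected gaps add up to at least $W(N-1)/2-C(N+W+Z)$. Choosing $W$ large, then $Z$ large, and then $n/R$ large proves the result.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a fixed horizon and bounded data, the nonconvexity of platoon centered MPC is governed by the length $(c+\sqrt\sigma)^{-1}$. Platoons shorter than a constant times this length lead to a convex problem after exact penalization and a change of variables. For horizons of at least two and small drag, platoons longer than another constant times this length can have spurious local minimizers. The same length is the number of rounds at which the best worst case accuracy per vehicle changes from order $R^{-2}$ to order $(c+\sqrt\sigma)R^{-1}$, when optimal plans keep a margin above the minimum speed. Algorithm~1 attains this accuracy with exactly feasible plans. The dependence of the constants on the horizon, and the stability of the constrained closed loop under Algorithm~1, are not settled here.

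\end{document}
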